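# THE SPECTRUM OF LOCAL POLYNOMIAL PROJECTION AND SPLINE SMOOTHING FROM A BOUNDED NUMBER OF NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integrated residual sum of squares of local polynomial regression is a roughness penalty on the design points. We find its limit in every degree and dimension, for independent design points with a continuous positive density on a bounded connected Lipschitz domain. The windows may have a common radius $h\to0$ with $nh^d/\log n\to\infty$, or they may contain a sufficiently large but fixed number of nearest neighbors. The limit is an isotropic spline penalty with natural boundary conditions, and convergence holds in mean square at every smoothing scale of larger order than the windows. With a fixed number of neighbors, each eigenvalue of index $o(n)$ beyond the polynomial null space has vanishing relative error in probability. In that case, if the limiting spline exists and has $o(n/\log n)$ degrees of freedom, the mixed model fit is asymptotically equivalent to it. With a common radius, the results identify the leading eigenvectors of the local polynomial projection matrix, which in general are not trigonometric.

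**Key words and phrases:** Demmler-Reinsch basis, mixed model, nearest neighbors, projection, smoothing spline, spectral convergence, stochastic homogenization.

## 1. Introduction

Local polynomial regression (Fan and Gijbels (1996)) and spline smoothing start from different principles: one fits polynomials in windows, and the other penalizes a derivative. Huang and Chen (2008) integrated the local fits of degree $p$ to obtain a symmetric smoother matrix $H_p^*$. Huang and Chan (2014) wrote this smoother as a mixed model, with fixed effects that include the polynomials and with the remaining eigenvectors as random effects. They proposed sines and cosines as the asymptotic eigenvectors, and left varying bandwidths and spatial smoothing open. Their approximation error, however, is of the order of the gaps between the leading eigenvalues, so it does not determine the eigenvectors or the penalty.

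We determine both, for random designs with a continuous positive density on a bounded connected Lipschitz domain in $\mathbb R^d$. There are two main findings. First, the penalty converges to a spline penalty of order $p+1$, at all scales of larger order than the windows. Second, the windows need not contain a growing number of observations. A large enough fixed number of nearest neighbors suffices, although the individual local fits then remain random and are occasionally almost singular. The penalty matrix has $O(n)$ nonzero entries on average, and it recovers the spline eigenvalues of every index $o(n)$.

In one dimension, Silverman (1984) and Nychka (1995) described splines as kernel smoothers, and Härdle and Nussbaum (2020) matched kernel estimators with spline smoothers having the same asymptotic local weights. For $p=1$, our penalty is a relative of the alignment matrix of Zhang and Zha (2004), whose fourth-order limit was studied on smooth test functions by Ting and Jordan (2018). For $p=0$ it is a graph Laplacian. Calder and García Trillos (2022) give spectral convergence rates for graph Laplacians with growing neighborhoods. Bounded neighborhoods are treated by Faggionato (2020), Braides and Caroccia (2022), and Armstrong and Venkatraman (2023). The last of these is closest to our Theorem 2. It obtains sharp rates over a comparable range of indices, for the Dirichlet graph Laplacian of a homogeneous Poisson process. These results concern first derivatives. Green, Balakrishnan, and Tibshirani (2021) reach higher smoothness through powers of a graph Laplacian, with growing neighborhoods, a smooth density, and boundary conditions on the regression function. We know of no earlier spectral limit for a penalty of order higher than one built from boundedly many neighbors of a random design. Our results do not include rates.

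Section 2 defines the penalties. In Section 3, Theorem 1 gives convergence at all scales above the window size, and Theorem 2 gives the eigenvalues and eigenvectors. Theorem 3 in Section 4 compares the mixed model fit with a smoothing spline, and Proposition 1 shows that the limit fails with too few neighbors. Section 5 revisits a simulation of Huang and Chan (2014), and Section 6 has concluding remarks. Proofs are in the Appendix.

## 2. Local Polynomial Penalties

Write $r=p+1$, and let $\mathcal P$ be the space of polynomials of degree at most $p$ on $\mathbb R^d$, with dimension $q$. We work under the following conditions.

**Conditions (A).**

(A1) $\Omega\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary. The points $X_1,\ldots,X_n$ are independent, with a density $\rho$ that is continuous and positive on $\bar\Omega$.

(A2) $K$ is a bounded radial probability density that vanishes for $|z|\ge1$. For $|z|<1$ it is continuous and $K(z)\ge c(1-|z|)^a$, for some $c>0$ and $a\ge0$.

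(A3) The bandwidth is of one of two types.

- **(F)** $h(x)\equiv h$, where $h\to0$ and $nh^d/\log n\to\infty$. Put $\varepsilon=h$, $N=nh^d$, and $w=\rho$.
- **(N)** $h(x)$ is the distance from $x$ to its $k$-th nearest design point, where $k\ge k_0$ is fixed. Put $\varepsilon=n^{-1/d}$, $N=k$, and $w=1$.

The constant $k_0$ comes from Lemma 1 and depends only on $d$, $p$, and $a$. The uniform, Epanechnikov, and tricube kernels satisfy (A2).

### 2.1. Residual sums of squares as penalties

Let $\langle u,v\rangle_n=n^{-1}u^Tv$ and $\langle f,g\rangle=\int_\Omega fg\rho$, with norms $\|\cdot\|_n$ and $\|\cdot\|$. Write $Sg=(g(X_1),\ldots,g(X_n))^T$, so that $E\|Sg\|_n^2=\|g\|^2$. The *window* at $x$ is the open ball $B(x,h(x))$. For $u\in\mathbb R^n$, set

$$
e(u;x)=\frac{1}{Nh(x)^{2r}}\min_{P\in\mathcal P}\sum_{i=1}^nK\Big(\frac{X_i-x}{h(x)}\Big)\{u_i-P(X_i)\}^2. \tag{2.1}
$$

The penalty and its symmetric matrix $L_n$ are defined by

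$$
\mathcal E_n(u)=\int e(u;x)\,dx=\langle u,L_nu\rangle_n, \tag{2.2}
$$

where the integral is over $\mathbb R^d$ in case (F) and over $\Omega$ in case (N).

In case (F), let $W$ and $X_p$ be the usual local weight and design matrices. The projection matrix is $H_p^*=\int WX_p(X_p^TWX_p)^{-}X_p^TW\,dx$, integrated over all $x$ with a generalized inverse. Since $\int W\,dx=I$,

$$
H_p^*=I-h^{2r}L_n. \tag{2.3}
$$

In case (N), each window contains at most $k-1$ points, and the expected number of nonzero entries of $L_n$ is $O(n)$; see Section A.1.

### 2.2. The limiting penalty

For a symmetric $r$-tensor $\xi$, let $P_\xi$ be the homogeneous polynomial of degree $r$ with $D^rP_\xi=\xi$. In case (F), define

$$
Q(\xi)=\min_{P\in\mathcal P}\int K(z)\{P_\xi(z)-P(z)\}^2dz. \tag{2.4}
$$

In case (N), a vector can lower its penalty by adapting to the local arrangement of the points, and the definition must allow for this. Evaluate (2.1) on a Poisson process of unit intensity. A *corrector* for an open cube $U$ is a function $\chi$ on the points that vanishes outside $U$ and on every window centered on $\partial U$. Put

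$$
\mathsf a(U,\xi)=\inf_\chi\frac1{|U|}\int_Ue(P_\xi+\chi;x)\,dx,\qquad Q(\xi)=\inf_UE\,\mathsf a(U,\xi), \tag{2.5}
$$

where $U$ ranges over cubes of all sizes and orientations.

In both cases $Q$ is a positive definite, rotation invariant quadratic form (Lemma 3), and it does not depend on $\Omega$ or $\rho$. The limiting penalty is

$$
\mathcal E(f)=\int_\Omega Q(D^rf)\,w\,dx,\qquad f\in H^r(\Omega). \tag{2.6}
$$

Let $\kappa=Q(v^{\otimes r})$ for a unit vector $v$. When $d=1$, (2.6) is $\kappa\int(f^{(r)})^2w$. When $w=1$ and $f$ has compact support in $\Omega$, Plancherel's theorem gives $\mathcal E(f)=\kappa\int|D^rf|^2$, the thin-plate penalty.

Let $A$ be the self-adjoint operator on $L^2(\rho)$ with $\langle Af,v\rangle=\mathcal E(f,v)$ for all $v\in H^r(\Omega)$. It has natural boundary conditions, and its eigenvalues are $0=\gamma_1=\cdots=\gamma_q<\gamma_{q+1}\le\cdots$. Weyl's law for this problem (Birman and Solomyak (1980)) states that

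$$
\#\{j:\gamma_j\le x\}\sim\frac{|B(0,1)|}{(2\pi)^d}\int_\Omega\Big(\frac{x\rho}{\kappa w}\Big)^{d/(2r)}\qquad\text{as }x\to\infty. \tag{2.7}
$$

## 3. The Spectrum of Local Polynomial Projection

### 3.1. One limit at every scale

A penalty parameter $t$ corresponds to smoothing over a distance $t^{1/(2r)}$. We consider any sequence $t=t_n$ with

$$
0<t\le1,\qquad t/\varepsilon^{2r}\to\infty. \tag{3.1}
$$

Errors are measured against

$$
\mathcal B_t(g)=\min_{f\in H^r(\Omega)}\{\|g-f\|^2+t\,\mathcal E(f)\}.
$$

This is at most $\|g\|^2$, and it is at most $t\,\mathcal E(g)$ when $g\in H^r(\Omega)$.

**Theorem 1.** *Under Conditions* (A) *and* (3.1)*, the following hold, with $o(1)$ terms that do not depend on $g\in L^2(\rho)$.*

(a) $E\|(I+tL_n)^{-1}Sg-S(I+tA)^{-1}g\|_n^2\le o(1)\,\mathcal B_t(g)$.

(b) *For every continuous $\varphi$ on $[0,\infty)$ with a finite limit at infinity,*
$$
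E\|\varphi(tL_n)Sg-S\varphi(tA)g\|_n^2\le o(1)\,\|g\|^2 .
$$

See the Appendix for the proof. The norms include the boundary region, and $g$ may change with $n$. This uniformity is what gives access to eigenvalues of growing index.

### 3.2. Eigenvalues and eigenvectors

Let $\gamma_{n,1}\le\cdots\le\gamma_{n,n}$ be the eigenvalues of $L_n$. The first $q$ are zero.

**Theorem 2.** *Under Conditions* (A)*, the following hold.*

(a) *For every sequence $j=j_n>q$ with $j_n\varepsilon^d\to0$, $\gamma_{n,j}/\gamma_j\to1$ in probability. The range is $j=o(h^{-d})$ in case* (F) *and $j=o(n)$ in case* (N)*.*

(b) *Let $A\psi=\gamma\psi$. The $\|\cdot\|_n$-distance from $S\psi$ to the span of the eigenvectors of $L_n$ with indices $\{j:\gamma_j=\gamma\}$ tends to zero in probability.*

The order of the range in (a) cannot be increased. In case (N) there are only $n$ eigenvalues. In case (F), $\gamma_{n,j}\le h^{-2r}$, so (2.7) rules out convergence once $jh^d$ exceeds a large constant.

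By (2.3), the leading eigenvalues of $H_p^*$ are $1-h^{2r}\gamma_j(1+o_P(1))$, and its leading eigenvectors converge to those of $A$. Huang and Chan (2014) raised the possibility that the unit eigenvalue has eigenvectors other than polynomials. Under Conditions (A), the probability of this tends to zero.

## 4. Local Polynomial Penalties and Smoothing Splines

### 4.1. The mixed model fit

Suppose that $Y_i$ equals $m(X_i)$ plus an error. The errors are uncorrelated and independent of the design, with mean zero and variance $\sigma^2$. Take the null space of $L_n$ as fixed effects, and the other eigenvectors as random effects with variances proportional to $1/\gamma_{n,j}$. The fitted vector is

$$
\hat{\mathbf m}=\arg\min_u\{\|\mathbf y-u\|_n^2+t\,\mathcal E_n(u)\}=(I+tL_n)^{-1}\mathbf y. \tag{4.1}
$$

When $2r>d$, let $\hat{\mathbf m}^s$ be the fitted values of the spline that minimizes $\|\mathbf y-Sf\|_n^2+t\,\mathcal E(f)$ over $H^r(\Omega)$. In any dimension, let $\tilde{\mathbf m}$ be the least squares fit on the eigenvectors of $L_n$ with $t\gamma_{n,j}\le1$.

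**Theorem 3.** *Assume Conditions* (A) *and* (3.1)*, and put $\mathcal R=\mathcal B_t(m)+\sigma^2n^{-1}t^{-d/(2r)}$. The following hold uniformly in $m\in L^2(\rho)$ and $\sigma$.*

(a) *In case* (N)*, if $2r>d$ and $nt^{d/(2r)}/\log n\to\infty$, then $E\|\hat{\mathbf m}-\hat{\mathbf m}^s\|_n^2\le o(1)\,\mathcal R$.*

(b) *In either case, and for all $r$ and $d$, $E\|\tilde{\mathbf m}-Sm\|_n^2\le C\,\mathcal R$ for large $n$.*

With $t\asymp n^{-2r/(2r+d)}$, the bound $\mathcal R$ has the usual nonparametric order $n^{-2r/(2r+d)}$ on balls of $H^r(\Omega)$. By (a), the two fits differ by a smaller order. For $d=1$ the comparison is with the classical smoothing spline of degree $2p+1$, whatever the design density. Part (b) also covers $2r\le d$, where the spline is not defined. It needs no boundary condition on $m$ and no derivative of $\rho$.

### 4.2. Too few neighbors

For $d=1$, the local fits leave nonzero residuals as soon as $k\ge p+3$. This is not enough for a spline limit.

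**Proposition 1.** *Assume* (A1) *and* (A2) *with $d=1$ and $p\ge1$. If $L_n$ is formed as in* (N) *but with $2\le k\le2p+2$, then $\gamma_{n,p+2}\to0$ in probability.*

The reason is that a tight cluster of design points allows a kink at almost no cost.

## 5. An Example

Take a uniform design on $[0,1]$ and a common bandwidth. The limiting eigenfunctions solve $(-1)^r\kappa\psi^{(2r)}=\gamma\psi$, with $\psi^{(r)}=\cdots=\psi^{(2r-1)}=0$ at both ends. They are the continuous version of the basis of Demmler and Reinsch (1975). For $p=0$ they are $\cos(\pi jx)$. For $p\ge1$ no nonconstant sinusoid is an eigenfunction, since two consecutive derivatives cannot vanish together.

For $p=1$ they are the modes of a free beam. The positive eigenvalues are $\kappa b^4$, where $\cos b\cosh b=1$, so that $b=4.730,\,7.853,\ldots$. The Epanechnikov kernel has $\kappa=2/175$. At $h=0.2$, the resulting approximations to the third and fourth eigenvalues of $H_1^*$ are $0.9908$ and $0.9304$. Huang and Chan (2014, Sec. 4.3) report simulated means of $0.9913$ and $0.9400$ at $n=100$. The frequency $2\pi$ would instead give the double eigenvalue $0.9715$.

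## 6. Concluding Remarks

Under Conditions (A), the penalty implicit in local polynomial fitting is asymptotically a spline penalty, and boundedly many neighbors are enough to recover it. The results concern scales of larger order than the windows. They do not describe the eigenvalues of $H_p^*$ that stay away from one, and they do not say that the single-pass fit $H_p^*\mathbf y$ is a spline. Our $k_0$ is crude, and in case (N) the form $Q$ is known only through (2.5). The smallest valid $k$, rates of convergence, and designs on unknown manifolds remain to be studied.

## Appendix

The proofs adapt several known devices. Subadditive cell problems come from Dal Maso and Modica (1986), and their duals from Armstrong and Smart (2016). Degenerate weights are handled by Hölder's inequality, as in Neukamm, Schäffner, and Schlömerkemper (2017). Adaptive partitions go back to Birman and Solomyak (1967). Our interpolant is a version of the two-step estimator of He and Huang (2009) and Huang and Chan (2014, eq. (3.3)).

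### A.1. Preliminaries

Constants $c$ and $C$ may depend on $\Omega,\rho,K,p$, and $k$. Put $\theta=d+1$, $\beta=2\theta/(\theta+1)$, $\ell=t^{1/(2r)}$, and $\Omega(x,s)=\Omega\cap B(x,s)$. Write $\mathbb P_n$ and $\mathbb P$ for the empirical and true design measures, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. We use the following standard facts.

(G1) For $x\in\bar\Omega$ and $s\le\operatorname{diam}\Omega$, the set $\Omega(x,s)$ contains a ball of radius $cs$. Any two points of $\Omega$ are joined in $\Omega$ by a curve of length at most $C$ times their distance. The points within $s$ of $\partial\Omega$ occupy volume at most $CsR^{d-1}$ in any ball of radius $R\ge s$.

(G2) If $1\le b_1\le b_2\le\infty$ and $1/b_1-1/b_2<r/d$, then for $x\in\Omega$ and bounded $s$,
$$
\min_{P\in\mathcal P}s^{-d/b_2}\|v-P\|_{L^{b_2}(\Omega(x,s))}\le Cs^{r-d/b_1}\|D^rv\|_{L^{b_1}(\Omega(x,Cs))}.
$$
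This is the Sobolev-Poincaré inequality on an intermediate domain that is star-shaped with respect to a ball of radius $cs$ (Brenner and Scott (2008, Ch. 4)). For full balls no enlargement is needed.

(G3) Every $f\in H^r(\Omega)$ extends to $\mathbb R^d$ with $\|D^rf\|_{L^2(\mathbb R^d)}\le C\|D^rf\|_{L^2(\Omega)}$, by Stein (1970, Ch. VI) applied to $f$ minus a polynomial. We always use this extension. Its Taylor polynomials $f_y$ of degree $p$ at $y$ satisfy $\int|f-f_y|^2(y+z)\,dy\le C|z|^{2r}\|D^rf\|_2^2$.

(G4) If $P$ has degree at most $p'$ and $\sup_B|P|=1$ on a ball $B$, then $|\{z\in B:|P(z)|\le\delta\}|\le C\delta^{1/p'}|B|$ (Brudnyi and Ganzburg (1973)).

An *$s$-cell* is a Voronoi cell in $\Omega$ of a fixed maximal $s$-separated subset of $\Omega$. For $s\le1$ there are $O(s^{-d})$ of them. Each lies in a ball of radius $s$ and contains a ball of radius $cs$. The concentric balls of radius $Cs$ have bounded overlap.

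In case (N), $h$ is 1-Lipschitz. By (G1) and a binomial tail bound,

$$
\Pr\{h(x)>R\varepsilon\}\le Ce^{-cR},\qquad x\in\Omega, \tag{A.1}
$$

also conditionally on any two design points. If $X_i$ and $X_j$ share a window, some point $y$ of a fixed $\varepsilon$-net has $h(y)\ge\max(|X_i-y|,|X_j-y|)-2\varepsilon$. Summing (A.1) over pairs and over the $O(n)$ net points gives the sparsity stated in Section 2.1.

In case (F), let $\delta_n=(\log n/N)^{1/(d+3)}$. Let $\mathcal G_n$ be the event that the count in every grid cube of side $\delta_nh$ is within $N\delta_n^{d+1}$ of its mean. By Bernstein's inequality, $\Pr(\mathcal G_n^c)\le n^{-2}$ for large $n$, also conditionally on any two design points. **In case (F), the lemmas are asserted on $\mathcal G_n$, and their expectations are restricted to $\mathcal G_n$.**

### A.2. Local estimates

Rescale lengths so that $\varepsilon=1$; this preserves the constants in (G1). Put $\nu=N^{-1}\sum_i\delta_{X_i}$ and $K_x(z)=K((z-x)/h(x))$. Then
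$$
e(u;x)=h(x)^{-2r}\min_{P\in\mathcal P}\int K_x(u-P)^2d\nu .
$$
We also use this formula in two *stationary models* with $\Omega=\mathbb R^d$ and $\lambda\in[\min\rho,\max\rho]$. For (N), the points form a Poisson process of intensity $\lambda$. For (F), $h=1$, $\nu$ is $\lambda$ times Lebesgue measure, and $u$ is locally square integrable.

Let $\hat P_x$ be the minimizing polynomial. Fix a smooth $\phi$ that is positive on $B(0,1)$ and zero elsewhere. With $C_0$ a large constant, define

$$
\mathcal Iu(y)=\frac{\int_\Omega\phi(y-x)\hat P_x(y)\,dx}{\int_\Omega\phi(y-x)\,dx},\qquad
\bar e(u;y)=\frac1{|B(0,C_0)|}\int_{\Omega(y,C_0)}e(u;x)\,dx,
$$

$$
\omega(u;y)=\int(1+|z-y|)^{-d-2r-1}u(z)^2\,d\nu(z).
$$

The map $\mathcal I$ is linear and reproduces $\mathcal P$.

**Lemma 1.** *There is a random function $Z\ge\max(1,h)$, constant on the cubes of the unit lattice, with $EZ(y)^{2\theta}\le C$. For the sample, this bound also holds conditionally on any two design points. In the Poisson model $Z$ is lattice stationary, and in case* (F) *it is a constant. For all $u$ and $y\in\Omega$,*

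(a) $|D^r\mathcal Iu(y)|^2\le Z(y)\,\bar e(u;y)$;

(b) $\sum_{j<r}|D^j\hat P_y(y)-D^j\mathcal Iu(y)|^2\le Z(y)\{e(u;y)+\bar e(u;y)\}$;

(c) $\int_{B(y,1)}u^2d\nu\le Z(y)\{\bar e(u;y)+\int_{\Omega(y,1)}(\mathcal Iu)^2\}$;

(d) $\sum_{j\le r}|D^j\mathcal Iu(y)|^2\le Z(y)\,\omega(u;y)$.

*Proof.* Fix a lattice cube and a point $y_0$ of $\Omega$ in it. Put $R_0=C_0+\sqrt d+1$ and $|P|_0=\sup_{B(y_0,1)}|P|$. Let $T$ be the least positive integer such that

$$
T^{-1}\le h(x)\le T,\qquad\nu\{B(x,h(x))\}\le T,\qquad\int\min(K_x,K_{x'})P^2d\nu\ge T^{-1}|P|_0^2 \tag{A.2}
$$

for all $P\in\mathcal P$ and all $x,x'\in\Omega(y_0,R_0)$ with $|x-x'|\le1/T$.

*Step 1: the inequalities.* Let $A_0$ denote exponents that depend only on $d$ and $p$. For $x,x'$ as in (A.2), comparing both fits with $u$ gives
$$
|\hat P_x-\hat P_{x'}|_0^2\le2T^{2r+1}\{e(u;x)+e(u;x')\}.
$$
Let $y$ lie in the cube and let $x,x'\in\Omega(y,2)$. By (G1) and the choice of $C_0$, they are linked by at most $CT$ points of $\Omega(y,C_0-1)$ with spacing at most $1/(3T)$. Each intermediate point can be moved by at most $1/(3T)$ to a point where $e\le CT^d\bar e(u;y)$. Choose $x'$ with $e(u;x')\le C\bar e(u;y)$ and put $P=\hat P_{x'}$. Summing along the chain gives

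$$
|\hat P_x-P|_0^2\le CT^{A_0}\{e(u;x)+\bar e(u;y)\},\qquad x\in\Omega(y,2). \tag{A.3}
$$

The denominator of $\mathcal I$ is bounded below and has bounded derivatives. Hence $|D^j(\mathcal Iu-P)|^2\le CT^{A_0}\bar e(u;y)$ on $\Omega(y,1)$ for $j\le r$. This gives (a) and (b) with $Z=CT^{A_0}$.

For $z\in\Omega(y,1)$, we have $K_x(z)\ge c$ whenever $x\in\Omega(z,1/(2T))$. Integrating over $x$ and using (A.3) gives $\int_{B(y,1)}(u-P)^2d\nu\le CT^{A_0}\bar e(u;y)$, and similarly $\nu\{B(y,1)\}\le CT^{d+1}$. Since $|P|_0^2\le C\int_{\Omega(y,1)}P^2$, part (c) follows. Part (d) follows from
$$
|\hat P_x|_0^2\le T\int K_x\hat P_x^2\,d\nu\le T\int K_xu^2d\nu\le CT^{A_0}\omega(u;y).
$$

*Step 2: moments of $T$.* In case (F), $\Omega(x,1/2)$ contains a ball of radius $c$, and $K_x$ and $K_{x'}$ are bounded below on it when $|x-x'|\le1/4$. On $\mathcal G_n$, integrals against $\nu$ are uniformly accurate Riemann sums. Thus $T\le C$.

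In case (N), let $p'=\max(p,2)$, and let $q'$ be the dimension of the polynomials of degree at most $p'$. Put $b=p'(d+1)$ and $l=\lfloor k/2\rfloor$. For $R\ge2R_0$, write $B=B(y_0,3R)$ and consider the following event.

1. $B(y_0,R)$ contains at least $k$ points.
2. For every $P$ of degree at most $p'$ with $\sup_B|P|=1$, fewer than $l$ points of $B$ satisfy $|P|\le R^{-b}$.

These polynomials have an $R^{-b}$-net of size $CR^{bq'}$. By (G4), each member of the net has absolute value at most $2R^{-b}$ only on a set of volume $C/R$. Such a set contains $l$ points with probability at most $CR^{2-l}$, even given two of the points. Together with (A.1), this shows that the event fails with probability at most $CR^{bq'+2-l}$.

On the event, $h(x)\le2R$ and the closed windows under consideration lie in $B$. Apply condition 2 to $h(x)^2-|z-x|^2$, whose supremum norm on $B$ exceeds one. Of the $k$ points nearest to $x$, at least $l$ satisfy $h(x)-|z-x|\ge4\delta$, where $\delta=R^{-b-1}/16$. If $|x-x'|\le\delta$, these points have weight at least $c(\delta/R)^a$ under both $K_x$ and $K_{x'}$. By condition 2 again, each $P\in\mathcal P$ satisfies $|P|\ge R^{-b}|P|_0$ at one of them. Therefore
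$$
\Pr\{T>CR^{a(b+2)+2b}\}\le CR^{bq'+2-l}.
$$
Only the last exponent involves $k$. Hence $ET^{2\theta A_0}\le C$ once $k\ge k_0(d,p,a)$. ∎

In the original units, $\int_\Omega\bar e(u;y)\,dy\le\mathcal E_n(u)$ and $\int_\Omega\omega(u;y)\,dy\le C\|u\|_n^2$. Write $\|u\|_{n,B}^2=n^{-1}\sum_{X_i\in B}u_i^2$.

**Lemma 2.** *In the original units, let $x\in\Omega$, $\varepsilon\le s\le2$, and $B=\Omega(x,s)$. There is a random $V$ with $E(V^\theta\mid X_i)\le C$, bounded in case* (F)*, such that for every $u$,*

$$
\min_{P\in\mathcal P}\Big\{\|u-SP\|_{n,B}^2+\int_B(\mathcal Iu-P)^2\Big\}\le Vs^{2r}\int_{\Omega(x,Cs)}e(u;y)\,dy.
$$

*Proof.* Let $\bar Z^\theta=(\varepsilon/s)^d\sum Z^\theta$, with the sum over the lattice cubes that meet $\Omega(x,Cs)$. Lemma 1(a), Hölder's inequality, and (G2) with $b_1=\beta$ and $b_2=2\theta/(\theta-1)$ give a $P$ with
$$
\Big(s^{-d}\int_{\Omega(x,3s)}|\mathcal Iu-P|^{b_2}\Big)^{2/b_2}\le C\bar Zs^{2r-d}\int_{\Omega(x,Cs)}e .
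$$
This bounds the second term. For the first, apply Lemma 1(c) to $u-SP$ and integrate over $y\in\Omega(x,2s)$. The part involving $\bar e$ has coefficient at most $C\varepsilon^{2r}\max Z\le C\varepsilon^{2r}(s/\varepsilon)^{d/\theta}\bar Z\le Cs^{2r}\bar Z$. By Hölder's inequality and the last display, the other part is at most $C\bar Z^2s^{2r}\int e$. Take $V=C(1+\bar Z)^2$. ∎

### A.3. The cell problem

In units with $\varepsilon=1$, define $\mathsf a$ by (2.5). For a symmetric $r$-tensor $\zeta$, define
$$
\mathsf b(U,\zeta)=\sup_u\frac1{|U|}\int_U\{2\zeta\cdot D^r\mathcal Iu-\bar e(u;\cdot)\}.
$$
Both are nonnegative quadratic forms. Lemma 1(a) gives $\mathsf b(U,\zeta)\le|\zeta|^2|U|^{-1}\int_UZ$. Windows have bounded $\nu$-mass, so Taylor's theorem gives, for smooth $v$,

$$
e(v;x)\le C\sup_{B(x,h(x))}|D^rv|^2. \tag{A.4}
$$

In particular, $\mathsf a(U,\xi)\le C|\xi|^2$.

A point in the window at $x$ stays in the window as $x$ moves straight toward it. Hence a corrector for $U$ vanishes on every window centered outside $U$, and correctors for disjoint cubes do not interact. It follows that $|U|\mathsf a$, like $|U|\mathsf b$, is subadditive under subdivision of $U$. We identify quadratic forms with their matrices.

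**Lemma 3.** *The function $Q$ is a positive definite, rotation invariant quadratic form. In the stationary models, put $w=\lambda$ for* (F) *and $w=1$ for* (N)*, and let $U_L=(0,L)^d$. As $L\to\infty$ through powers of two,*
$$
E\,\mathsf a(U_L,\cdot)\to wQ,\qquad E\,\mathsf b(U_L,\cdot)\to(wQ)^{-1}.
$$

*Proof.* By subadditivity, both expectations decrease. Call their limits $\bar{\mathsf a}$ and $\bar{\mathsf b}$.

*Step 1: a lower bound for $\mathsf a$.* Translation changes $P_\xi$ only by an element of $\mathcal P$, so $\mathcal IP_\xi-P_\xi$ is stationary. Its derivatives up to order $r$ are integrable by Lemma 1(d). Hence $E\,D^r\mathcal IP_\xi=\xi$.

Given any cube $U$, fill $U_L$ up to a volume fraction $O(1/L)$ with disjoint translates of $U$ that stay at distance 2 from $\partial U_L$. Let $\chi$ be a sum of nearly optimal correctors for them. Then $\mathcal I\chi$ has compact support in $U_L$, so $\int_{U_L}D^r\mathcal I\chi=0$. Test $\mathsf b$ with $P_\xi+\chi$, take expectations, and let $L\to\infty$. This gives
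$$
\bar{\mathsf b}(\zeta)\ge2\zeta\cdot\xi-E\,\mathsf a(U,\xi)\quad\text{for all }\zeta,\xi .
$$
Thus $\bar{\mathsf b}$ is positive definite, and $Q_\lambda=\bar{\mathsf b}^{-1}$ satisfies $Q_\lambda\le E\,\mathsf a(U,\cdot)$ for every cube $U$.

*Step 2: the dual maximizers.* For every dyadic subcube $U$ of $U_1$, $\mathsf b(LU,\cdot)\to\bar{\mathsf b}$ in $L^1$. Indeed, subadditivity and the mean ergodic theorem show that the positive part of the difference tends to zero, and the expectations converge. Pass to a subsequence along which these limits hold almost surely. Require the same of the ergodic averages of $Z^\theta$ and $D^r\mathcal IP_\xi$ over the cubes $LU$, and fix such a realization. Then

$$
\sup_{U_L}h\le\sup_{U_L}Z=O(L^{d/\theta})=o(L). \tag{A.5}
$$

Put $\zeta=Q_\lambda\xi$, and let $u_L$ attain $\mathsf b(U_L,\zeta)$ up to $1/L$. By Lemma 1(a), the energies $I_L=L^{-d}\int_{U_L}\bar e(u_L;\cdot)$ are bounded. By Hölder's inequality, $(D^r\mathcal Iu_L)(L\,\cdot)$ is bounded in $L^\beta(U_1)$. Let $\Xi$ be a weak limit along a further subsequence. The definition of $\mathsf b$ gives $\liminf I_L\ge\int\{2\zeta'\cdot\Xi-\bar{\mathsf b}(\zeta')\}$ for every dyadic step function $\zeta'$. Hence $\liminf I_L\ge\int Q_\lambda(\Xi)$. Near optimality gives
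$$
\lim I_L=2\zeta\cdot\int\Xi-Q_\lambda(\xi).
$$
Together these imply $\int Q_\lambda(\Xi-\xi)\le0$. So the only weak limit is $\xi$, and $I_L\to Q_\lambda(\xi)$.

The weak limit of $(D^r\mathcal IP_\xi)(L\,\cdot)$ is also $\xi$. Subtract a suitable element of $\mathcal P$ from $u_L$, and put $z_L=u_L-P_\xi$. The Poincaré inequality and the compact embedding of $W^{r,\beta}$ in $H^{r-1}$ then give

$$
L^{-r}(\mathcal Iz_L)(L\,\cdot)\to0\quad\text{in }H^{r-1}(U_1). \tag{A.6}
$$

*Step 3: cutting off.* Let $\eta\in C_c^\infty(U_1)$ with $0\le\eta\le1$, and put $\eta_L=\eta(\cdot/L)$. By (A.5), $\eta_Lz_L$ is a corrector for $U_L$ when $L$ is large. At each $x$, write
$$
P_\xi+\eta_Lz_L=\big[\{1-\eta_L(x)\}P_\xi+\eta_L(x)u_L\big]+\{\eta_L-\eta_L(x)\}z_L .
$$
In the last term, split $z_L$ into its local fit $\hat P_x$ and the residual, and apply (A.4) to the part containing $\hat P_x$. The local energy of the last term is then at most
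$$
C\{h(x)/L\}^2e(z_L;x)+C\sum_{j<r}L^{2(j-r)}|D^j\hat P_x(x)|^2,
$$
and it is zero within $C_0$ of $\partial U_L$. Its average over $U_L$ tends to zero by Lemma 1(b), (A.5), and (A.6). Convexity, applied to the bracket, now gives
$$
\limsup\mathsf a(U_L,\xi)\le Q_\lambda(\xi)+C|\xi|^2\int_{U_1}(1-\eta).
$$
Since $\eta$ is arbitrary and $\mathsf a$ is bounded, $\bar{\mathsf a}\le Q_\lambda$. With Step 1,
$$
Q_\lambda(\xi)=\bar{\mathsf a}(\xi)=\inf_UE\,\mathsf a(U,\xi).
$$

*Step 4: identification.* The last expression is rotation invariant. In case (N) it is also unchanged when the process is dilated, so it does not depend on $\lambda$ and equals (2.5). In case (F), let $\pi_\xi$ be the optimal residual in (2.4). The cross term between $P_\xi$ and a corrector is
$$
\lambda\iint K(z-x)\pi_\xi(z-x)\chi(z)\,dz\,dx=0,
$$
because $\int K\pi_\xi=0$. So $\chi=0$ is optimal, and $Q_\lambda=\lambda Q$. ∎

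Return to the original units and put $s=(\varepsilon\ell)^{1/2}$ and $s'=(\varepsilon s)^{1/2}$. Under (3.1), $\varepsilon\ll s'\ll s\ll\ell$. Call a cube *interior* if its distance from $\Omega^c$ is at least $s'$.

**Lemma 4.** *For each $\delta>0$ there are $L$ and $C_\delta$ such that, for large $n$, every interior coordinate cube $U$ of side $L\varepsilon$, with center $x_U$, has the following properties.*

(a) $E\,\mathsf b(U,\zeta)\le(1+\delta)Q^{-1}(\zeta)/w(x_U)$ *for all $\zeta$.*

(b) *For each $\xi$ there is a corrector $\chi$ with $\max_i|\chi_i|\le C_\delta\varepsilon^r|\xi|$ and*
$$
E\int_Ue(SP_\xi+\chi;x)\,dx\le(1+\delta)|U|\,w(x_U)Q(\xi).
$$

*Proof.* Center at $x_U$ and rescale to $\varepsilon=1$.

In case (N), fix $\lambda$. Choose a power of two $L_\lambda$ for which the expectations in Lemma 3 are at most $1+\delta/3$ times their limits. For large $R$, on the event $h(0)\le R/2$, both cell problems depend only on the points in $B(0,R)$. The law of these points is within $o(1)+CR^d|\rho(x_U)-\lambda|$ of the Poisson law in total variation. Moreover, $\mathsf a$ is bounded and $\mathsf b$ is bounded in $L^2$. Take the optimal corrector of least norm, which is linear in $\xi$. Replace it by zero if $h(0)>R/2$ or if the norm of this linear map exceeds $C_\delta$. For large $R$ and $C_\delta$, this proves (a) and (b) when $\rho(x_U)$ lies in a neighborhood of $\lambda$. Finitely many such neighborhoods cover the range of $\rho$. By subdivision, the largest of the corresponding $L_\lambda$ serves for all.

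In case (F), take $\chi=0$. Then (b) follows from $Ee(SP_\xi;x)\le\{\rho(x_U)+o(1)\}\int K\pi_\xi^2$. For (a), let $U'$ be a concentric cube whose side is a large power of two, and let $U$ exceed it by a margin $C_0+3$. The region $U\setminus U'$ contributes at most $C|\zeta|^2/L$ to $\mathsf b$.

Take any sequence of cubes and of designs in $\mathcal G_n$ with $\rho(x_U)\to\lambda$. Then $\nu$ converges locally weakly to $\lambda\,dz$. The maximizers $u_n$ have bounded energy. By Lemma 1(a),(c) and the Poincaré inequality on $U$, they are bounded in $L^2(\nu)$ at distance one or more inside $U$, after polynomials are subtracted. Along a subsequence, $u_n\nu$ converges weakly there to $u\lambda\,dz$ with $u\in L^2$. Since $K$ is bounded and almost everywhere continuous, the local fits converge boundedly. Thus $D^r\mathcal Iu_n\to D^r\mathcal Iu$ boundedly on $U'$, and $e(u;x)\le\liminf e(u_n;x)$ within $C_0$ of $U'$. By Fatou's lemma, $\limsup\mathsf b(U,\zeta)$ is at most the stationary value of $\mathsf b(U',\zeta)$ plus $C|\zeta|^2/L$. That value is proportional to $1/\lambda$, so Lemma 3 gives (a) with one $L$ for all $\lambda$. ∎

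### A.4. Proof of Theorem 1

Fix a small $\delta>0$. In this section $o(1)$ refers to $n\to\infty$ with $\delta$ fixed, uniformly in the functions involved.

We first construct a smoothing operator that reproduces $\mathcal P$, uses only interior values, and is nearly a contraction. Cover $\bar\Omega$ by finitely many open sets, each with an interior cone. Take smooth $\vartheta_\alpha$ subordinate to this cover, together with one more function supported off $\bar\Omega$, so that $\sum_\alpha\vartheta_\alpha^2=1$ on $\mathbb R^d$. Assign any cone to the extra function.

In the part of the $\alpha$-th cone inside $B(0,1)$, choose a smooth compactly supported $\psi$ with $\int\psi P=P(0)$ for all $P\in\mathcal P$. Its Fourier transform satisfies $|\hat\psi(z)|\le1+C\min(|z|,|z|^{-1})$. For large $j_0$, therefore, $\psi_\alpha=j_0^{-1}\sum_{j=1}^{j_0}2^{jd}\psi(2^j\cdot)$ has the same properties and also $|\hat\psi_\alpha|\le1+\delta$. Put
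$$
Mv(x)=\sum_\alpha\vartheta_\alpha(x)^2\int\psi_\alpha(z)v(x+sz)\,dz,\qquad J=M\mathcal I .
$$

For $x\in\Omega$, the kernel $M(x,y)$ is bounded by $C_\delta s^{-d}$. It vanishes unless $|x-y|\le s$ and $\operatorname{dist}(y,\Omega^c)\ge c_\delta s$. For tensor fields $\Xi$ on $\Omega$,

$$
\int_\Omega Q(M\Xi)\,w\le\{1+C\delta+o(1)\}\int_\Omega Q(\Xi)\,w. \tag{A.7}
$$

To see this, use convexity with the weights $\vartheta_\alpha^2$. Then move the uniformly continuous factor $\vartheta_\alpha w^{1/2}$ inside the convolution, at an $L^2$ cost $o(1)\|\Xi\|_2$, and apply Plancherel's theorem. By duality, the Lebesgue adjoint $M^*$ satisfies (A.7) with $Q^{-1}/w$ in place of $wQ$.

Since $M$ reproduces $\mathcal P$, we may subtract a local polynomial before using Leibniz's rule. With (G2) and (G3), this gives

$$
|D^rMv-MD^rv|(x)\le C_\delta s^{1-d}\int_{\Omega(x,Cs)}|D^rv|,\qquad x\in\Omega, \tag{A.8}
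$$

$$
|D^rMf(x)|^2+s^2|D^{r+1}Mf(x)|^2\le C_\delta s^{-d}\int_{B(x,s)}|D^rf|^2,\qquad x\in\mathbb R^d, \tag{A.9}
$$

and $\|Mf-f\|^2\le C_\delta s^{2r}\mathcal E(f)$.

**Lemma 5.** *Let $f\in H^r(\Omega)$ and $F\in L^2(\rho)$ be nonrandom.*

(a) $E\sup_u\{2\mathcal E(f,Ju)-\mathcal E_n(u)\}\le\{1+C\delta+o(1)\}\mathcal E(f)$.

(b) *There is a random vector $u^f$ with $E\,\mathcal E_n(u^f)\le\{1+C\delta+o(1)\}\mathcal E(f)$ and*
$$
E\|u^f-Sf\|_n^2\le C_\delta s^{2r}\mathcal E(f),\qquad E|\langle F,Ju^f-f\rangle|\le C_\delta s^r\|F\|\,\mathcal E(f)^{1/2}.
$$

(c) *There is a random $\Delta$ with $E\Delta^2\le o(1)\|F\|^2$ such that, for all $u$,*
$$
|\langle SF,u\rangle_n-\langle F,Ju\rangle|\le\Delta\{\|u\|_n^2+t\,\mathcal E_n(u)\}^{1/2}.
$$

*Proof.* Use a grid of side $L\varepsilon$, with $L$ from Lemma 4. Sums over $U$ run over its interior cubes.

(a) Put $\zeta=wQD^rf$ on $\Omega$, so that $\int Q^{-1}(\zeta)/w=\mathcal E(f)$. The field $M^*\zeta$ is supported in the interior cubes, and $\|DM^*\zeta\|_2\le C_\delta s^{-1}\|\zeta\|_2$. It therefore differs from its cube averages $\zeta_U$ by $o(1)\|\zeta\|_2$ in $L^2$. Together with (A.8), this gives a nonrandom $G\ge0$ with $\|G\|_2^2\le o(1)\mathcal E(f)$ such that
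$$
\mathcal E(f,Ju)\le\sum_U\int_U\zeta_U\cdot D^r\mathcal Iu+\int_\Omega G\,|D^r\mathcal Iu| .
$$
Assign a fraction $1-\delta$ of $\int_\Omega\bar e\le\mathcal E_n(u)$ to the first term and the rest to the second. By Lemma 1(a), the supremum is at most
$$
(1-\delta)^{-1}\sum_U|U|\,\mathsf b(U,\zeta_U)+\delta^{-1}\int_\Omega ZG^2 .
$$
Take expectations, and apply Lemma 4(a), Jensen's inequality, and the dual form of (A.7).

(b) Let $\xi_U$ be the average of $D^rMf$ over $U$, and let $\chi_U$ be its corrector from Lemma 4(b). Put
$$
u^f=SMf+\sum_U\chi_U .
$$
The bound on $E\|u^f-Sf\|_n^2$ follows from those on $Mf-f$ and $\chi_U$.

Let $\xi(x)=\xi_U$ on each interior cube $U$, and $\xi(x)=0$ elsewhere. For $R\ge1$, (A.9) and (G1) give
$$
\int_{\operatorname{dist}(x,\Omega)\le\varepsilon}\ \sup_{B(x,R\varepsilon)}|D^rMf-\xi(x)|^2\,dx\le C_\delta R^{d+2}\Big(\frac{\varepsilon^2}{s^2}+\frac{s'}s\Big)\mathcal E(f).
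$$
The first term comes from the interior cubes and the second from the boundary layer. Sum over integers $R$ using (A.1), or take $R=1$ in case (F). Then (A.4) yields
$$
E\int e(SMf-SP_{\xi(x)};x)\,dx\le o(1)\mathcal E(f).
$$
On a window centered in $U$, only $\chi_U$ can be nonzero. Outside the interior cubes no corrector contributes. The triangle inequality for $e^{1/2}$ and Lemma 4(b) now give
$$
E\,\mathcal E_n(u^f)\le(1+\delta)\sum_U|U|\,w(x_U)Q(\xi_U)+o(1)\mathcal E(f).
$$
Jensen's inequality, (A.8), and (A.7) complete the energy bound.

For the last assertion, $\mathcal Iu^f(y)-f(y)=\mathcal I(u^f-Sf_y)(y)$. By Lemma 1(d), its square is at most $Z(y)\,\omega(u^f-Sf_y;y)$. By (G3) and the decay of the kernel in $\omega$,
$$
E\int_\Omega\omega(u^f-Sf_y;y)\,dy\le CE\|u^f-Sf\|_n^2+C\varepsilon^{2r}\mathcal E(f)\le C_\delta s^{2r}\mathcal E(f).
$$
Now write
$$
\langle F,Ju^f-f\rangle=\int_\Omega M^*(\rho F)\,(\mathcal Iu^f-f)+\langle F,Mf-f\rangle .
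$$
The function $M^*(\rho F)$ is nonrandom and $EZ\le C$, so the Cauchy-Schwarz inequality gives the claim.

(c) Put $\Psi(y)=(\mathbb P_n-\mathbb P)\{F\,M(\cdot,y)\}$. The difference to be bounded equals
$$
\langle SF,u-SJu\rangle_n+\int_\Omega\Psi\,\mathcal Iu .
$$
On an $s$-cell $B$, write $u-SJu=(u-SP)-SM(\mathcal Iu-P)$, with $P$ from Lemma 2 at radius $2s$. This gives $\|u-SJu\|_{n,B}^2\le V_Bs^{2r}\int_{B^*}e$. Here $B^*$ is the part of $\Omega$ in the concentric ball of radius $Cs$, and $V_B=C_\delta V\{1+s^{-d}\mathbb P_n(B)\}$ satisfies $E(V_B\mid X_i)\le C_\delta$. The first term is therefore at most $\Delta_1\{t\,\mathcal E_n(u)\}^{1/2}$ in absolute value, where
$$
\Delta_1^2=C(s/\ell)^{2r}\sum_BV_B\|SF\|_{n,B}^2,\qquad E\Delta_1^2\le C_\delta(s/\ell)^{2r}\|F\|^2 .
$$

By Lemma 1(d), the second term is at most $C(\int\Psi^2Z)^{1/2}\|u\|_n$ in absolute value. A variance calculation gives $E\int\Psi^2\le C_\delta\|F\|^2/(ns^d)$. Also, $|\Psi|\le\bar\Psi=(\mathbb P_n+\mathbb P)|F\,M(\cdot,y)|$, and $E\int\bar\Psi^2\le C_\delta\|F\|^2$. Expanding $\bar\Psi^2$ and conditioning on two design points shows that
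$$
E\{\bar\Psi^2Z\,1(Z>\Lambda)\}\le C\Lambda^{-1}E\bar\Psi^2 .
$$
Taking $\Lambda=(ns^d)^{1/2}\to\infty$ gives $E\int\Psi^2Z\le o(1)\|F\|^2$. ∎

*Proof of Theorem 1.* Put $f=(I+tA)^{-1}g$ and $F=g-f$. Then
$$
\mathcal B_t(g)=\|F\|^2+t\,\mathcal E(f),\qquad t\,\mathcal E(f,v)=\langle F,v\rangle\quad\text{for all }v\in H^r(\Omega).
$$
Let $\hat u=(I+tL_n)^{-1}Sg$ and $z=\hat u-u^f$. The normal equations for $\hat u$ give

$$
\begin{aligned}
\|z\|_n^2+t\,\mathcal E_n(z)={}&\langle Sf-u^f,z\rangle_n+\{\langle SF,z\rangle_n-\langle F,Jz\rangle\}\\
&+t\{\mathcal E(f,Jz)-\mathcal E_n(u^f,z)\}.
\end{aligned}\tag{A.10}
$$

The last braces contain a linear functional of $z$. Its squared norm with respect to $\mathcal E_n$ is
$$
\begin{aligned}
\Gamma^2&=\sup_z\{2\mathcal E(f,Jz)-2\mathcal E_n(u^f,z)-\mathcal E_n(z)\}\\
&=\sup_u\{2\mathcal E(f,Ju)-\mathcal E_n(u)\}+\mathcal E_n(u^f)-2\mathcal E(f,Ju^f).
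\end{aligned}
$$
Moreover, $t\,\mathcal E(f,Ju^f)=t\,\mathcal E(f)+\langle F,Ju^f-f\rangle$. The leading terms therefore cancel, and Lemma 5(a),(b) give $tE\Gamma^2\le\{C\delta+o(1)\}\mathcal B_t(g)$. By (A.10),
$$
\|z\|_n\le\|Sf-u^f\|_n+\Delta+t^{1/2}\Gamma .
$$
Hence $E\|\hat u-Sf\|_n^2\le\{C\delta+o(1)\}\mathcal B_t(g)$.

In case (F) we must add the contribution of $\mathcal G_n^c$. Minimality of $\hat u$ gives $\|\hat u-Sf\|_n^2\le4\|SF\|_n^2+2t\,\mathcal E_n(Sf)$. Use $f_x$ as the polynomial in (2.1). By (G3), the right side is then at most $\mathbb P_nG$ for a nonrandom $G$ with $\mathbb PG\le C\mathcal B_t(g)$. Conditioning on one design point bounds its expectation on $\mathcal G_n^c$ by $Cn^{-2}\mathcal B_t(g)$. Since $\delta$ is arbitrary, (a) follows.

For (b), put $R_n=(I+tL_n)^{-1}$ and $R=(I+tA)^{-1}$. Both are contractions, and
$$
R_n^jS-SR^j=\sum_{i<j}R_n^i(R_nS-SR)R^{j-1-i}.
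$$
So (b) holds for polynomials in $(1+x)^{-1}$. The general case follows by uniform approximation. ∎

### A.5. Proof of Theorem 2

Theorem 1 does not by itself exclude spurious eigenvectors located where the design is nearly singular. The next lemma limits their number. In this section $s$ is a free parameter. Let $\mathcal V$ be the space of functions that agree with an element of $\mathcal P$ on each $s$-cell.

**Lemma 6.** *For $\varepsilon\le s\le1$ and sufficiently small $\eta>0$, there is a random subspace $\mathcal W\supset S\mathcal V$ of $\mathbb R^n$ such that*
$$
E\dim(\mathcal W/S\mathcal V)\le Cs^{-d}\eta^\theta,\qquad
\min_{v\in\mathcal W}\|u-v\|_n^2\le C\eta^{-1}s^{2r}\mathcal E_n(u)\quad\text{for all }u .
$$

*Proof.* Consider the $2^{-j}s$-cells for $0\le j\le j_*$, where $\varepsilon\le2^{-j_*}s<2\varepsilon$. Call a cell of level $j$ *good* if its variable $V$ in Lemma 2 is at most $2^j/\eta$. Assign each design point to the first good cell that contains it. Let $\mathcal W$ be spanned by $S\mathcal V$, the polynomials restricted to each group of points assigned to a common cell, and the coordinate vectors of the unassigned points.

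Lemma 2 and bounded overlap at each level bound the squared approximation error by
$$
C\eta^{-1}s^{2r}\sum_j2^{j(1-2r)}\mathcal E_n(u).
$$
In case (F) all cells are good. In case (N), Markov's inequality bounds the expected number of bad cells of level $j$ by $Cs^{-d}2^{j(d-\theta)}\eta^\theta$, which is summable in $j$. A nonempty group of level $j+1$ belongs to a cell that meets a bad cell of level $j$, and each bad cell meets at most $C$ such cells. Finally, the expected number of unassigned points is at most $Cn(\eta\varepsilon/s)^\theta\le Cs^{-d}\eta^\theta$. ∎

Take $\eta$ fixed and $s=cx^{-1/(2r)}$, with $c$ small. The span of the eigenvectors with eigenvalue at most $x$ then contains no nonzero vector orthogonal to $\mathcal W$. Hence

$$
E\,\#\{j:\gamma_{n,j}\le x\}\le Cx^{d/(2r)},\qquad1\le x\le c\varepsilon^{-2r}. \tag{A.11}
$$

In case (N) this holds for all $x\ge1$, because the count is at most $n=\varepsilon^{-d}$. In case (F), the event $\mathcal G_n^c$ contributes at most $1/n$ to expected counts and to the expected traces below, and can be ignored.

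We claim that, for continuous compactly supported $\varphi:[0,\infty)\to[0,1]$ and under (3.1),

$$
E\,|\operatorname{tr}\varphi(tL_n)-\operatorname{tr}\varphi(tA)|=o(\ell^{-d}). \tag{A.12}
$$

Take $s=\eta\ell$ with $\eta$ small and fixed. Let $\Pi_n$ and $\Pi$ be the orthogonal projections onto $S\mathcal V$ and $\mathcal V$. By Lemma 6, a unit eigenvector with $\varphi(t\gamma_{n,j})\ne0$ has squared distance at most $C\eta^{2r-1}\le C\eta$ from $\mathcal W$. Also, $E\dim(\mathcal W/S\mathcal V)\le C\eta\ell^{-d}$. With (A.11), this gives

$$
E\operatorname{tr}\{(I-\Pi_n)\varphi(tL_n)\}\le C\eta\ell^{-d}, \tag{A.13}
$$

where $C$ depends on $\varphi$ but not on $\eta$. By (G2) and (2.7), the same bound holds for $\operatorname{tr}\{(I-\Pi)\varphi(tA)\}$.

Choose an orthonormal basis $\{v_\alpha\}$ of $\mathcal V$ in $L^2(\rho)$, with each element supported in one cell. It has $O(s^{-d})$ elements, and $\sup v_\alpha^2\le Cs^{-d}$. The empirical Gram matrix is block diagonal, and its expected distance from the identity in trace norm is at most $Cs^{-d}(ns^d)^{-1/2}=o(\ell^{-d})$. That distance also bounds the trace norm of $\Pi_n-\sum_\alpha Sv_\alpha\langle Sv_\alpha,\cdot\rangle_n$. So for any random matrix $B$ of bounded operator norm,

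$$
E\Big|\operatorname{tr}(\Pi_nB)-\sum_\alpha\langle Sv_\alpha,BSv_\alpha\rangle_n\Big|=o(\ell^{-d}). \tag{A.14}
$$

Take $B=\varphi(tL_n)$. By Theorem 1(b), each summand differs from $\langle Sv_\alpha,S\varphi(tA)v_\alpha\rangle_n$ by $o(1)$ in $L^1$, uniformly in $\alpha$. The latter has mean $\langle v_\alpha,\varphi(tA)v_\alpha\rangle$ and variance at most $C/(ns^d)$. These means add up to $\operatorname{tr}\{\Pi\varphi(tA)\}$. Letting $n\to\infty$ and then $\eta\to0$ proves (A.12).

For part (a) of the theorem, by passing to subsequences we may assume that $j_n$ is constant or tends to infinity. In the first case, use (A.12) with $t=1$ and with functions $\varphi$ that fall from one to zero within a gap of the spectrum of $A$. This gives $\gamma_{n,j}\to\gamma_j$ in probability.

In the second case, take $t=1/\gamma_{j_n}$. By (2.7), $\ell^{-d}\asymp j_n$, so (3.1) holds. Bound indicators above and below by continuous functions. Then (A.12) and (2.7) give, for each $x>0$,
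$$
j_n^{-1}\#\{i:\gamma_{n,i}\le x\gamma_{j_n}\}\to x^{d/(2r)}\quad\text{in probability}.
$$
Taking $x$ on either side of one proves (a).

For (b), apply Theorem 1(b) with $t=1$ and $g=\psi$. Choose $\varphi$ with $\varphi(\gamma)=1$ and with compact support containing no other eigenvalue of $A$. By (a), with probability tending to one, $\varphi(L_n)S\psi$ lies in the stated span. ∎

### A.6. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3(a).* The spline fit is $(I+tL_n^s)^{-1}\mathbf y$, where $\langle u,L_n^su\rangle_n=\min\{\mathcal E(v):Sv=u\}$. We first check that the estimates above also hold for $L_n^s$. The norm comparison used for this is of the kind in Utreras (1988).

Apply (G2) with $b_1=2$ and $b_2=\infty$ to the minimizing $v$. For $B=\Omega(x,s)$,
$$
\min_{P\in\mathcal P}\|u-SP\|_{n,B}^2\le C\{s^{-d}\mathbb P_n(B)\}\,s^{2r}\int_{\Omega(x,Cs)}Q(D^rv).
$$
For $s\ge\varepsilon$, the factor in braces has bounded moments, also conditionally on one design point. This is all that the proof of Lemma 6 used. Thus (A.11) and (A.13) hold for $L_n^s$.

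Next let $g$, $f$, and $F$ be as in the proof of Theorem 1. Let $\hat f$ be the spline fitted to $Sg$, and put $z=\hat f-f$. The normal equations give
$$
\|Sz\|_n^2+t\,\mathcal E(z)=(\mathbb P_n-\mathbb P)(Fz)\le\Delta\{\|z\|^2+t\,\mathcal E(z)\}^{1/2},
$$
where $\Delta$ is the corresponding dual Hilbert norm of $(\mathbb P_n-\mathbb P)(F\,\cdot)$. By (G2), $\sup z^2\le C\ell^{-d}\{\|z\|^2+t\,\mathcal E(z)\}$ for every $z\in H^r(\Omega)$. The variance formula for an average of independent Hilbert space elements therefore gives $E\Delta^2\le C\|F\|^2/(n\ell^d)$.

Consider the event that the empirical Gram matrix of the basis $\{v_\alpha\}$, taken at scale $s=\ell$, is within $1/2$ of the identity in operator norm. Since $n\ell^d/\log n\to\infty$, Bernstein's inequality shows that it fails with probability at most $n^{-2}$, also conditionally on one design point. On this event, (G2) applied cell by cell gives $\|z\|^2\le C\{\|Sz\|_n^2+t\,\mathcal E(z)\}$, and hence $\|Sz\|_n^2\le C\Delta^2$. Off the event, minimality gives $\|Sz\|_n^2\le4\|SF\|_n^2+2t\,\mathcal E(f)$. This proves Theorem 1(a) for $L_n^s$, and Theorem 1(b) follows as before.

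Write $\varphi(x)=(1+x)^{-1}$ and $D_\varphi=\varphi(tL_n)-\varphi(tL_n^s)$. Then
$$
E\|\hat{\mathbf m}-\hat{\mathbf m}^s\|_n^2=E\|D_\varphi Sm\|_n^2+\sigma^2n^{-1}E\operatorname{tr}D_\varphi^2 .
$$
The first term is $o(1)\mathcal B_t(m)$, by Theorem 1(a) for the two matrices. For the second, split $\varphi=\varphi_1+\varphi_2$ into nonnegative continuous functions, with $\varphi_1$ compactly supported and $\varphi_2=0$ on $[0,\Lambda]$. Summing (A.11) over dyadic intervals gives
$$
E\operatorname{tr}D_{\varphi_2}^2\le C\ell^{-d}\Lambda^{d/(2r)-2}.
$$
By (A.13), (A.14), and Theorem 1(b),
$$
E\operatorname{tr}D_{\varphi_1}^2\le C_\Lambda\eta\ell^{-d}+\sum_\alpha E\|D_{\varphi_1}Sv_\alpha\|_n^2+o(\ell^{-d})\le\{C_\Lambda\eta+o(1)\}\ell^{-d}.
$$
Let $n\to\infty$, then $\eta\to0$, and then $\Lambda\to\infty$. This gives $E\operatorname{tr}D_\varphi^2=o(\ell^{-d})$, as required. ∎

*Proof of Theorem 3(b).* Since $1(x>1)\le2x/(1+x)$, the expected squared bias is at most $4E\|Sm-(I+tL_n)^{-1}Sm\|_n^2$. By Theorem 1(a), this is at most $C\mathcal B_t(m)$. The expected variance is $\sigma^2n^{-1}E\,\#\{j:t\gamma_{n,j}\le1\}$, which is bounded by (A.11). ∎

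*Proof of Proposition 1.* If $k\le p+2$, then $L_n=0$. Otherwise $1\le k-3<2p$. Choose $b$ with $1/(2p)<b<1/(k-3)$, and put $\delta=n^{-b}$.

Divide the middle third of $\Omega$ into intervals of length $3/n$. Call an interval a success if it contains exactly $k-2$ design points, all in its central third and within $\delta/n$ of one another. Each interval succeeds with probability of order $\delta^{k-3}$. By the multinomial formula, the joint probability for two intervals is $1+o(1)$ times the product of their probabilities, uniformly. Since $n\delta^{k-3}\to\infty$, Chebyshev's inequality shows that such a cluster exists with probability tending to one.

Let $x_0$ be a point of the cluster, and put $u_i=(X_i-x_0)_+^p$. A window holds at most $k-1$ points, so it cannot contain points on both sides of the cluster. If it contains no cluster point, then $e(u;x)=0$. Otherwise $u$ is within $(\delta/n)^p$ of a polynomial at the points of the window, and $h(x)\ge c(n^{-1}+|x-x_0|)$. Hence
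$$
\mathcal E_n(u)\le C(\delta/n)^{2p}\int(n^{-1}+|x-x_0|)^{-2r}dx\le Cn\delta^{2p}\to0 .
$$
By the uniform law of large numbers, the $\|\cdot\|_n$-distance from $u$ to $S\mathcal P$ is bounded away from zero with probability tending to one. The min-max principle gives $\gamma_{n,p+2}\to0$ in probability. ∎
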